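# Collaborative Knowledge Gradient Can Be Inconsistent on a Countable Compact Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collaborative Bayesian optimization framework of Zhan, Zhang, Righter, Zheng and Anderson, agents share Gaussian process models. A server assigns their queries using the Wasserstein barycenter of these models and the collaborative knowledge gradient (Co-KG). The procedure is stated to be almost surely consistent on compact sets for a class of stationary kernels. We show that this guarantee fails. For every number of agents $N\ge2$, we construct a countable compact subset of the plane, a warm-up size, and a nonsmooth kernel that meets their assumptions, with "decreasing" read as nonincreasing. With positive probability, the maximizer is never evaluated and every agent's posterior mean there tends to $-\infty$. The prior is correct and Co-KG is maximized exactly. The result holds for all weights $0<\beta_t\le\exp(t^{1/3})$, including the recommended $\log(2t+1)$. No choice of final output restores consistency, whereas the same agents are consistent if they do not collaborate.

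## I. Introduction

Bayesian optimization (BO) models an expensive objective by a Gaussian process (GP) and selects each query by maximizing an acquisition function. For the knowledge gradient (KG) [2], a single agent has a very general guarantee. If the objective is drawn from the prior and has continuous sample paths on a compact metric space, its value at the maximizer of the posterior mean converges almost surely to the optimum [3, Sec. 4.3].

Zhan et al. [1] extend KG to agents who share models instead of data. Their server maximizes Co-KG, which is the parallel KG [5] of the barycenter plus $\beta_t$ times the sum of the local KG functions. Theorem 2 of [1] asserts consistency when $\beta_t\to\infty$. Its proof applies the posterior convergence theorem [3, Prop. 2.9] to each local model.

That theorem requires each query to be determined by the data on which the model is conditioned. A query assigned by the server also depends on the other agents' data, so it carries information about the objective that the local model ignores. This leads to our question: *Can collaboration mislead agents who would each succeed alone?*

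**Contribution.** We answer this question with a counterexample for the unmodified algorithm.

- For every $N\ge2$, we construct an instance on which Co-KG stays at a suboptimal point forever with positive probability. The feasible set is countable and compact, and the kernel is stationary and coordinatewise nonincreasing. The example covers all three weight schedules tested in [1].
- We show that the queries themselves cause the failure. On this instance, no final recommendation is almost surely consistent, even one computed from all the raw data.
- We compute the selection bias responsible. It is proportional to $1-1/N$, and it is larger for correlated pairs of alternatives than for isolated ones. The local models mistake this difference for a slope.

### A. Related Literature

The closest positive result is the single-agent theorem of Bect, Bachoc and Ginsbourger [3]. The kernel assumptions in [1] come from [4]. Subsequent work on collaborative BO studies weighted barycenters [6] and privacy [7]. We know of no earlier counterexample to the consistency of Co-KG.

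Yarotsky [8] constructs objectives on which expected improvement is inconsistent, but such objectives have prior probability zero [3]. Lai and Wei [9] show that adaptive designs can make least squares inconsistent, and Lattimore [10] proves lower bounds for confidence intervals in continuous-time adaptive regression. Their designs are built to cause the error. Here the design is dictated by Co-KG, and the failure has positive probability under the algorithm's own prior.

We use several known ideas. Bias from locations that depend on the unknown field is called preferential sampling [11]. Averaged local posteriors shrink too much toward the prior [12]. The Gaussian-tail analysis of KG allocations follows Ryzhov [13], and the increasing returns of repeated measurements are discussed in [14].

## II. Problem Statement & Main Result

Let $f\sim\mathcal{GP}(0,K)$ on $\mathcal X$. Observations carry independent $\mathcal N(0,1)$ noise. We work under Assumption 1 of [1], reading its monotonicity condition in the weak sense.

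**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact, and $K(x,x')=\tau^2\rho(x-x')$ for some $\tau>0$ and a continuous $\rho\ge0$ such that:

1. $\rho(\delta)$ depends only on $|\delta_1|,\dots,|\delta_d|$ and is nonincreasing in each;
2. $\rho(0)=1$, and $\rho$ vanishes at infinity;
3. $1-\rho(\delta)=O(|\log\|\delta\||^{-1-\varepsilon})$ as $\delta\to0$, for some $\varepsilon>0$.

For a model $\mathcal{GP}(\mu,\tilde K)$ and a batch $\mathbf x$ of points, define
$$
\mathrm{KG}(\mathbf x)=\mathbb E\max_{x'\in\mathcal X}\{\mu(x')+\sigma(\mathbf x,x')^\top\xi\}-\max_{\mathcal X}\mu,
\qquad
\sigma(\mathbf x,x')=(I+\tilde K(\mathbf x,\mathbf x))^{-1/2}\tilde K(\mathbf x,x'),
$$
where $\xi$ is a standard normal vector. The subtracted term does not affect the choice of $\mathbf x$.

**Algorithm 1 (Co-KG [1]).**

1. In the warm-up, each agent observes $f$ at independently drawn random points.
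2. For $t=1,\dots,T$:
   - Agent $n$ computes $\mathcal{GP}(\tilde\mu_n,\tilde K_n)$ from its own data by the usual regression formulas.
   - The server forms the equally weighted 2-Wasserstein barycenter $\mathcal{GP}(\mu^c,K^c)$.
   - The server chooses $\mathbf x\in\mathcal X^N$ to maximize $\mathrm{KG}^c(\mathbf x)+\beta_t\sum_n\mathrm{KG}_n(x_n)$, where the terms use the central and local models respectively. Agent $n$ observes $f$ at $x_n$.
3. The output $\hat x^*$ maximizes $\max_n\tilde\mu_n(x)$.

Our feasible set is countable. The barycenter may be taken in $L^2$ of any finite measure that gives every point positive mass. The warm-up points may be drawn from any distribution with the same property. Ties may be broken by any measurable rule based on the data.

**Theorem 1.** *Fix $N\ge2$ and $\bar\beta>0$. There are a countable compact set $\mathcal X\subset\mathbb R^2$, a kernel satisfying Assumption 1, a warm-up size, and points $a,h\in\mathcal X$ with the following property. For every deterministic sequence $0<\beta_t\le\bar\beta\exp(t^{1/3})$, these statements hold simultaneously with positive probability:*

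1. *$f(h)\ge f(x)+1$ for all $x\ne h$, but no agent ever evaluates $h$;*
2. *$\tilde\mu_n(h)\to-\infty$ for every agent $n$;*
3. *$\hat x^*=a$ for every horizon $T$.*

**Corollary 2.** *In the setting of Theorem 1, no sequence of recommendations $\hat x_T$ computed from the pooled data of Algorithm 1 satisfies $f(\hat x_T)\to\max f$ almost surely.*

Taking $\bar\beta=1$ covers the schedules $e^{-t/2}$, $1$ and $\log(2t+1)$. The last contradicts [1, Thm. 2]. The second conclusion also contradicts the convergence of local means used in its proof.

Assumption 1 gives continuous sample paths, so agents who run KG separately are consistent on the same instance by [3]. The proofs of our results are in Section V.

## III. Construction

Let $A$ be a large integer depending on $N$ and $\bar\beta$. Put $\ell_{A-1}=1$ and, for $k\ge A$,
$$
v_k=2^{-k},\qquad m_k=v_k^{-4},\qquad u_k=Av_k^3,\qquad J_k=5m_k,\qquad \ell_k=\frac{v_k\ell_{k-1}}{4J_k^2}.
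$$
Let $\phi_k$ be the even function that equals $1$ on $[0,J_k\ell_k]$, equals $0$ on $[\ell_{k-1},\infty)$, and is linear in between. Take $\tau=1$ and
$$
\varrho=(1-v_A)\phi_A+\sum_{k>A}v_k\phi_k,\qquad \rho(\delta)=\varrho(\delta_1)e^{-\delta_2^2}.
$$

The *cluster* $\mathcal C_k$ consists of two *groups*:

- the *singles* $(2i\ell_k,0)$, for $1\le i\le m_k$;
- the pairs of *twins* $(2i\ell_k,u_k)$ and $(2i\ell_k+\ell_{k+1},u_k)$, for $m_k<i\le2m_k$.

A *block* is one single or one pair of twins. Set
$$
o=(0,0),\qquad h=(-\ell_A,-1),\qquad a=(2,0),\qquad b=(4,0),
$$
$$
\mathcal R=\{o\}\cup\bigcup_{k\ge A}\mathcal C_k,\qquad \mathcal X=\mathcal R\cup\{a,b,h\}.
$$

**Proposition 3.** *The function $\rho$ is positive definite, and Assumption 1 holds. Let $F$ be the centered Gaussian field with $\operatorname{Cov}(F(s,y),F(s',y'))=\min(s,s')e^{-(y-y')^2}$. Then $f$ can be represented as*
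$$
f(p)=F(1-v_k,p_2)+z_p\quad(p\in\mathcal C_k),\qquad f(o)=F(1,0),\qquad f(h)=F(1-v_A,-1)+z_h.
$$
*Here $F$, $f(a)$, $f(b)$, $z_h\sim\mathcal N(0,v_A)$ and the blocks of $z$ are independent. In $\mathcal C_k$, each $z_p$ has variance $v_k$, and twins have correlation $1/2$.*

The *levels* of the two groups of $\mathcal C_k$ are $P_k=F(1-v_k,0)$ and $P_k'=F(1-v_k,u_k)$. With $\eta_k=e^{-u_k^2}$, write
$$
P_k'=\eta_kP_k+Z_k,\qquad f(h)=e^{-1}P_A+Z_h+z_h.
$$
The variables $Z$ are independent of the Brownian motion $F(\cdot,0)$. Under the prior,
$$
\operatorname{Var}Z_k\le2u_k^2,\qquad
\operatorname{Cov}(Z_h,Z_k)=-(1-v_A)e^{-1}\eta_k(1-e^{-2u_k})\in[-u_k,-u_k/2].\tag{1}
$$

We outline the mechanism. A suitable warm-up makes $a$ the leader and $b$ the runner-up. All KG values are then Gaussian tails. The best central exponent is about $N$ times smaller than the local ones, so the central term dominates despite the weight $\beta_t$. Whenever the server explores $\mathcal R$, it sends all agents to the same point. This keeps the barycenter explicit.

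Points that look good in the averaged data are observed more often, which biases each agent's estimate of a level upward. The bias is larger for twins. Since twins have a slightly larger second coordinate, the agents infer a slope that descends toward $h$. Successive clusters steepen this slope fast enough that $h$ is never chosen.

## IV. Conclusion

The consistency of KG on compact sets does not extend to Co-KG, even with a correct stationary prior and exact computation. A valid theorem must restrict the instance further or change how queries are assigned.

The example has limits. Its kernel is nonsmooth and has flat parts, its warm-up is large, and the failure event we exhibit has very small probability. We make no claim about finite grids, the RBF kernel on a box, strictly decreasing kernels, or weights beyond the range in Theorem 1.

## V. Proof of Theoretical Results

Constants $c,C>0$ depend only on $N$ and $\bar\beta$. The notation $o(\cdot)$ refers to $A\to\infty$, uniformly over iterations, agents and points. When a cluster is fixed, we drop its index from $v,m,u,\eta$.

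### A. The Kernel

*Proof of Proposition 3.* Let $\mathrm{tri}_\ell(s)=(1-|s|/\ell)_+$. Its Fourier transform is $4\sin^2(\omega\ell/2)/(\ell\omega^2)$. Since $|\sin Jx|\le J|\sin x|$ for positive integers $J$, the function $J\,\mathrm{tri}_\ell-\mathrm{tri}_{J\ell}$ is positive definite. We have
$$
\phi_k=(1+\epsilon_k)\mathrm{tri}_{\ell_{k-1}}-\epsilon_k\mathrm{tri}_{J_k\ell_k},
\qquad
\epsilon_k=\frac{J_k\ell_k}{\ell_{k-1}-J_k\ell_k}\le\frac{v_{k+1}}{J_k}.
$$
The negative term of $\phi_k$ is therefore absorbed by the positive term of $v_{k+1}\phi_{k+1}$. The series converges uniformly, so $\varrho$ and $\rho$ are continuous and positive definite.

Conditions 1 and 2 are immediate. For $\ell_{k+1}<|s|\le\ell_k$, we have $1-\varrho(s)\le2^{-k}$ and $\log(1/|s|)\le Ck^2$, which gives condition 3. The clusters converge to $o$, so $\mathcal X$ is compact.

Finally, $\varrho=1-v_k$ on $[\ell_k,J_k\ell_k]$. This interval contains the horizontal distance from a point of $\mathcal C_k$ to any other block of $\mathcal C_k$, to any later cluster, and to $o$. Twins are at distance $\ell_{k+1}$. Horizontal distances from $h$ to $\mathcal R$ lie in $[\ell_A,J_A\ell_A]$, and those from $a$ or $b$ to any other point exceed $1$. The covariances thus agree with the representation. ∎

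### B. Notation and an Event of Positive Probability

Give each agent an independent noise sequence at each point. Fix an agent. Let $\nu_p$ be its number of observations at $p$, let $E_p(j)$ be the sum of its first $j$ noises there, and put $E_p=E_p(\nu_p)$.

We write $\mu$, hats on levels, $\operatorname{Var}$ and $\operatorname{Cov}$ for moments under this agent's model, which treats the design as fixed. Outside such moments, $P_k$, $Z_k$ and $z_p$ denote the true values. A superscript $c$ on an estimate denotes its average over the agents.

The prior precision of $z$ on a block is $Q=1/v$ or $Q=\frac2{3v}\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. On each block define
$$
\Sigma=(Q+\operatorname{diag}\nu_p)^{-1},\quad \omega_p=1/\Sigma_{pp},\quad \pi=\Sigma Q\mathbf 1,\quad G=E-Qz,\quad \hat z=z+\Sigma G.
$$
For a single, $\omega_p=\nu_p+1/v$. For a point $p$ with twin $p'$,
$$
\omega_p=\nu_p+\frac4{3v}-\frac4{9v^2}\Big(\nu_{p'}+\frac4{3v}\Big)^{-1}.\tag{2}
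$$
In both cases, $2/(4+3v\nu_p)\le\pi_p\le\Sigma_{pp}/v\le1$.

Let $P_g$ be the level of a group $g$. After integrating out $z$, the log-likelihood of the value $P_g+e$ for this level is $\Gamma_ge-W_ge^2/2$ plus a constant, where
$$
\Gamma_g=\sum_{\rm blocks}\mathbf 1^\top Q\hat z=\sum_{p\in g}\pi_p(\nu_pz_p+E_p),\qquad
W_g=\sum_{\rm blocks}\mathbf 1^\top(Q-Q\Sigma Q)\mathbf 1=\sum_{p\in g}\pi_p\nu_p\le\frac{2m}v.\tag{3}
$$
Conditioning on the level gives
$$
\mu(p)=P_g+\hat z_p+\pi_p(\hat P_g-P_g),\qquad
\operatorname{Var}f(p)=\Sigma_{pp}+\pi_p^2\operatorname{Var}P_g.\tag{4}
$$
We use $\Gamma_k,W_k$ for the singles of $\mathcal C_k$ and $\Gamma_k',W_k'$ for its twins. Put $\bar W_k=W_k+\eta_k^2W_k'$.

Let $M=A2^A$, and let $\Omega_1$ be the following event.

- Each agent's warm-up consists of $2^A$ observations at each of $a$ and $b$, one at $o$, and one at each single of $\mathcal C_A$. This fixes the warm-up size.
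- The values $f(a)$, $f(b)$, $P_A$ are within $v_A$ of $M+1$, $M+0.9$, $M$, respectively.
- $|P_k-P_{k-1}|\le k\sqrt{v_k}$ for $k>A$, and $|Z_k|\le v_k^2$ for $k\ge A$.
- Each agent's first noises at $a$ and $b$ are within $1$ of $M$, and its first noise at $o$ is within $1$ of $-A$.

By independence and Chebyshev's inequality, $\mathbb P(\Omega_1)>0$. On $\Omega_1$, all levels and $f(o)$ equal $M+o(1)$, and $|P_k'-P_k|\le2v_k^2$.

Write $\Sigma_\nu$, $G^\nu$, $\zeta^\nu$ for the values of $\Sigma$, $G$, $\hat z^c$ when all counts in a block equal $\nu$. Thus $\zeta^\nu=\Sigma_\nu(\nu z+\bar E(\nu))$, where $\bar E$ averages the agents' noise sums. Under the true law,
$$
\mathbb E[\zeta^\nu(G^\nu)^\top]=\Sigma_\nu(\nu/N-\nu)=-(1-1/N)\nu\Sigma_\nu.\tag{5}
$$

Let $\Omega_2$ be the event that the following hold for every agent, cluster $\mathcal C_k$, group $g\subset\mathcal C_k$ and point $p\in g$.

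- **(E1)** $|z_p|\le k\sqrt v$ and $|\sum_{q\in g}z_q|\le k\sqrt{mv}$.
- **(E2)** $|E_p(j)-E_p(i)|\le(k+\log j)\sqrt{j-i}$ for $0\le i<j$. The same holds at $a$ and $b$, with $k=A$ and $i=1$.
- **(E3)** For each $j$, the noises in the agent's first $j$ observations in $g$, if these occur, have sum at most $(k+\log j)\sqrt j$ in absolute value.
- **(E4)** For each integer $0\le\nu\le3v^{-2}$, the average of $\zeta^\nu(G^\nu)^\top$ over the blocks of $g$ is entrywise within $v^{3/4}(\nu+1/v)^{1/2}$ of (5).

Condition on $\Omega_1$. Each observation reveals a fresh noise, so the sums in (E3) form a possibly stopped Gaussian random walk. Gaussian tail bounds and a union bound show that (E1)–(E3) fail with probability $o(1)$.

Each entry of the average in (E4) has variance at most $Cv(\nu+1/v)/m$. By Chebyshev's inequality and a union bound over $\nu$, (E4) fails for $\mathcal C_k$ with probability at most $Cv_k^{3/2}$. Hence $\mathbb P(\Omega_1\cap\Omega_2)>0$ for large $A$. We argue deterministically on this event until Section V-F.

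A *state* consists of the data after some number $t\ge0$ of iterations. Put $w_p=1/\operatorname{Var}f(p)$ and $w=\min_{p\in\mathcal R}w_p$. A cluster is *filled* if all its singles have been observed. A state is *admissible* if:

- **(S1)** All agents have the same counts on $\mathcal R$, with $\nu_o=1$, and none has observed $h$. If $k_*$ is the largest index of an observed cluster, then $\mathcal C_A$ and all $\mathcal C_k$ with $k<k_*$ are filled.
- **(S2)** $2^{k_*-3}\le w\le2^{k_*+1}$, and $\nu_p\le3w$ on $\mathcal R$.
- **(S3)** Agent $n$ has precisions $w^\circ+d_n/2$ at $a$ and $w^\circ-d_n/2$ at $b$, with a common $w^\circ\in[w/2,11w]$. The average $\bar d$ of the $d_n$ satisfies $|\bar d|\le N+1$, and $\max d_n-\min d_n\le3N^2$.

After the warm-up, $\operatorname{Var}P_A\le2/m_A$, so $\operatorname{Var}f(p)\le2v_A$ on $\mathcal R$. An unobserved point of $\mathcal C_{k_*+1}$ always gives $w\le2^{k_*+1}$. The initial state is therefore admissible, with $w\ge2^{A-1}$.

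The notation $\tilde O$ hides a factor $Ck_*^C$. It absorbs powers of $A$, and $\tilde O(w^{-\epsilon})=o(1)$ for fixed $\epsilon>0$. In an admissible state, for $p\in\mathcal C_k$ with $k\le k_*$,
$$
wv\ge\tfrac18,\quad w\le\omega_p\le14w,\quad \pi_p\le\tfrac1{wv},\quad G=\tilde O(\sqrt w),\quad |\hat z_p|\le k\sqrt v+\tilde O(w^{-1/2}).\tag{6}
$$
Summing the counts also gives
$$
t\le Cw^5.\tag{7}
$$

Call $\mathcal C_k$ *recent* if $k\le k_*$ and $v_k\le w^{-1/2}$. A point is *beyond* $\mathcal C_j$ if it equals $o$ or lies in a later cluster. An admissible state is *trapped* if every agent's means satisfy:

- **(M1)** $\mu=f+\tilde O(w^{-1/2})$ at $a$ and $b$, and $\mu=M+o(1)$ on $\mathcal R$.
- **(M2)** $\hat P_g-P_g=\tilde O(\sqrt v)$ for both groups of each recent cluster.
- **(M3)** If $j\in\{k_*,k_*+1\}$, $q$ is an unobserved single of $\mathcal C_j$, and $x$ is beyond $\mathcal C_j$, then $\mu(x)\le\mu(q)-cA/w$.
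- **(M4)** $\mu(h)\le M-cAw$.

These properties pass to $\mu^c$ by averaging. We will show by induction that every state is trapped.

### C. The Server's Choice

In an admissible state, each local model makes $f(a)$, $f(b)$ and the remaining process independent. The remaining process has the same covariance for all agents. The squared $L^2$ cost is a sum over these three parts, so a barycenter must be optimal for each. The optimal couplings are increasing affine maps at $a$ and $b$, and translations on the rest.

The barycenter is therefore unique and has the same independence. It averages the means, averages the standard deviations at $a$ and $b$, and keeps the common covariance elsewhere.

**Lemma 4.** *In an admissible state:*

1. *If $\mathcal C_k$ has at least $v_k^{-2}$ observations per agent, then $w_p=\omega_p+O(1)$ on $\mathcal C_k$.*
2. *$\operatorname{Cov}(f(x),f(h))=o(1/w)$ for $x\in\mathcal R$.*
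3. *For $q$ and $x$ as in (M3), $w_x\ge w_q-C$.*

*Proof.* We use $\operatorname{Var}P_g\le1/W_g$ and $\operatorname{Var}(P_k'-P_k)\le2u_k^2$. In a filled cluster, $W_k\ge m/2$, so both levels have variance $O(v^4)$. In $\mathcal C_{k_*}$ we have $\pi_p\ge c$, so $v^{-2}$ observations give both levels variance $O(v^2)$. Part 1 follows from (4) and $\pi_p\le\Sigma_{pp}/v$.

For a point $x$ of group $g$, the covariance in part 2 equals $\pi_x\operatorname{Cov}(P_g,f(h))$. In a filled cluster this is $O(v/w)$.

For the other points, it suffices to bound $\operatorname{Cov}(P_{k_*},f(h))$. Indeed, replacing $P_k'$ by $P_k$ costs $O(u_{k_*})$. Given $P_{k_*}$, the later $P_k$ and $f(o)$ are independent of $f(h)$, and their means are affine in $P_{k_*}$ with slopes in $[0,1]$.

If $k_*=A$, the cluster is filled. Otherwise put $k=k_*$ and condition on the earlier levels, all the $Z$ variables, and $z_h$. These determine $f(h)$. The conditional mean of $P_k$ is
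$$
\frac{P_{k-1}/v-\eta W_k'Z_k+\text{constant}}{1/v+\bar W_k+1/(1+v)}.
$$
Its standard deviation is $O(v^2+u)=o(1/w)$, which proves part 2.

For part 3, first omit the observation at $o$. If $x$ is a single or $o$, then $f(x)-P_j$ and $f(q)-P_j$ each have variance $v_j$ and are independent of $P_j$ and the data. Thus $f(x)$, $f(q)$ and $f(o)$ have the same variance, namely $1/(w_o-1)\le2/w$. For a twin $x$, the variance differs from this by $O(u_{k_*})=O(w^{-2})$. Restoring the observation lowers each variance by $O(w^{-2})$. Since $\operatorname{Var}f(q)\ge v_j\ge c/w$, the claim follows. ∎

For a local or central model in a trapped state, and for $x'\neq a$, define
$$
\operatorname{gap}(x')=\mu(a)-\mu(x'),\qquad
L(\mathbf x,x')=\frac{\operatorname{gap}(x')}{\|\sigma(\mathbf x,x')-\sigma(\mathbf x,a)\|},\qquad
L(\mathbf x)=\min_{x'\ne a}L(\mathbf x,x').
$$
The gap is $0.1+o(1)$ at $b$, is $1+o(1)$ on $\mathcal R$, and is at least $cAw$ at $h$.

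**Lemma 5.** *For a batch of at most $N$ points with $L=L(\mathbf x)\ge2$,*
$$
cL^{-3}e^{-L^2/2}\le\mathrm{KG}(\mathbf x)\le CL^Ne^{-L^2/2}.
$$

*Proof.* Subtracting the centered variable $\sigma(\mathbf x,a)^\top\xi$ gives
$$
\mathrm{KG}(\mathbf x)=\mathbb E\max_{x'\ne a}\big[(\sigma(\mathbf x,x')-\sigma(\mathbf x,a))^\top\xi-\operatorname{gap}(x')\big]_+.
$$
Each coefficient vector has norm at most $2$, so this is at most $2\,\mathbb E(\|\xi\|-L)_+$. Keeping only a point that attains $L$ gives the lower bound $(20L)^{-1}\mathbb E(\xi_1-L)_+$. Gaussian tail estimates finish the proof. ∎

**Lemma 6.** *If the current state and all earlier states are trapped, then the next state is admissible. The chosen batch either lies in $\{a,b\}^N$ or equals $(p,\dots,p)$ for a cluster point $p$. In the latter case, the central gaps satisfy*
$$
w_p\operatorname{gap}(p)\le w_q\operatorname{gap}(q)+C\qquad\text{for all }q\in\mathcal R.\tag{8}
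$$

*Proof.* Put $g_i=\operatorname{Cov}(f(x')-f(a),f(x_i))$. The squared denominator of $L(\mathbf x,x')$ is at most $\sum_ig_i^2$. In every local model and in the central model:

- If $x'=b$, then $|g_i|\le(1+o(1))/w^\circ$, and $g_i=0$ unless $x_i\in\{a,b\}$.
- If $x'\in\mathcal R$, then $|g_i|$ is at most $1/w$ for $x_i\in\mathcal R$, at most $(1+o(1))/w^\circ$ for $x_i=a$, and $o(1/w)$ otherwise.
- If $x'=h$, then $L(\mathbf x,x')\ge cAw$.

For $p\in\mathcal R\cup\{b\}$, with $w_p$ its central precision, the central model gives
$$
\sqrt N\,L((p,\dots,p),p)=\operatorname{gap}(p)\sqrt{w_p(w_p+N)}.\tag{9}
$$
Let $w_-=\min(w,w^\circ/10)$. Every local value of $L$ is at least $(1-o(1))w_-$. The smallest central value is $L_*=(1+o(1))w_-/\sqrt N$.

By (7), $\log\beta_{t+1}\le Cw^{5/3}=o(w_-^2)$. Since $N\ge2$, Lemma 5 shows that the weighted local terms are $o(\max\mathrm{KG}^c)$. The chosen batch therefore has central KG at least half the maximum. Applying Lemma 5 again, some $x'$ satisfies
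$$
L(\mathbf x,x')\le L_*+O(\log L_*/L_*)=L_*+o(1)\tag{10}
$$
in the central model. In particular, $x'\ne h$.

*Case 1: $x'\in\mathcal R$.* Here $\sqrt N L(\mathbf x,x')\ge(1-o(1))\min(w,w^\circ)$, so (10) forces $w^\circ\ge9w$. It then forces $|g_i|\ge(1-o(1))/w$ for every $i$. Thus each $x_i$ lies in $\mathcal R$, and $f(x_i)$ has absolute correlation $1-o(1)$ with $f(x')$.

A point $p$ in a cluster of index at most $k_*+1$ has variance at least $1/(Q_{pp}+\nu_p)\ge c/w$, even given all other values. Its absolute correlation with any other point is therefore bounded away from $1$. Hence either all $x_i$ equal $x'$, or $x'$ and all $x_i$ are beyond $\mathcal C_{k_*+1}$.

Suppose all these points are beyond $\mathcal C_j$, where $j\in\{k_*,k_*+1\}$ and $\mathcal C_j$ has an unobserved single $q$. By (M3) and Lemma 4,
$$
\sqrt N L(\mathbf x,x')\ge(\operatorname{gap}(q)+cA/w)(w_q-C).
$$
For large $A$, this exceeds the value of (9) at $q$ by more than $1$, contradicting (10). So the batch is $(p,\dots,p)$, with $p$ in a cluster of index at most $k_*+1$. The index is $k_*+1$ only if $\mathcal C_{k_*}$ is filled. This preserves (S1), and (8) follows from (9) and (10).

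By (8), $\nu_p\le w_p\le2w$, so the count bound in (S2) is preserved. If $k_*$ increases, we need $w\ge2^{k_*-2}$ for its old value. For $k_*=A$, the warm-up gives this. Otherwise, consider the iteration at which the last single $q$ of $\mathcal C_{k_*}$ was first chosen. Then $\operatorname{Var}f(q)\le v+2/(m-1)\le2v$, so $w\ge w_q/2\ge2^{k_*-2}$. Since $w$ never decreases, (S2) holds.

The new observation lowers each variance on $\mathcal R$ by at most $w^{-2}$, so $w$ at most doubles. As $w^\circ\ge9w$, (S3) is preserved.

*Case 2: $x'=b$.* Now (10) forces $\mathbf x\in\{a,b\}^N$ and $w^\circ\le(10+o(1))w$. The step adds $1/2$ to $w^\circ$, so only the bounds on $d_n$ need checking.

The central precisions are $w_a=w^\circ+\bar d/2+o(1)$ and $w_b=w^\circ-\bar d/2+o(1)$. If $j$ agents go to $a$, the squared denominator of $L(\mathbf x,b)$ is
$$
\frac{j}{w_a(w_a+j)}+\frac{N-j}{w_b(w_b+N-j)}.
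$$
Expanding gives
$$
\frac{\sqrt N L(\mathbf x,b)}{\operatorname{gap}(b)}=w^\circ+\frac{N-\bar d}2+\frac jN(\bar d-N+j)+o(1).
$$
By (10), $j=0$ when $\bar d\ge N$. Symmetrically, $j=N$ when $\bar d\le-N$. This preserves $|\bar d|\le N+1$.

Each agent's two largest means are at $a$ and $b$. Its KG at either point is $\mathbb E(s\xi_1-\operatorname{gap}(b))_+$, with its own gap, where $s$ strictly decreases with its precision at that point. If an agent with $d_n>0$ went to $a$ and one with $d_n<0$ went to $b$, exchanging them would increase both local terms and preserve the central term. This is impossible because $\beta_{t+1}>0$.

By symmetry, we may therefore assume that all agents with $d_n>0$ go to $b$. If $\max d_n\ge2$, the maximum falls by one and the range cannot increase. If $\max d_n\le1$, then $\bar d\ge-N-1$ bounds the range by $N^2+2N$. After the step it is at most $N^2+2N+2\le3N^2$. ∎

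### D. The Selection Bias

Define
$$
\chi(r)=\frac12\left[\frac{(1+r)^2}{1+r^2}+\frac{1-r}{1+r}\right]
=1+\frac{r^2(1-r)}{(1+r)(1+r^2)}.
$$

**Lemma 7.** *Suppose the current state is admissible and all earlier states are trapped. Let $\mathcal C_k$ be recent, and put $\Delta=f(a)-P_k$ and $\varepsilon_k=mv^{-1/4}w^{-1/2}$. There are $s\asymp1/w$ and $r\in[c/(wv),1/2]$ such that, for every agent,*
$$
\Gamma_k=\Big(1-\frac1N\Big)\frac{sW_k}\Delta+\tilde O(\varepsilon_k),\qquad
\Gamma_k'=\Big(1-\frac1N\Big)\frac{sW_k'}\Delta\,\chi(r)+\tilde O(\varepsilon_k).
$$

*Proof.* Call a block *ordinary* unless it was chosen at an iteration when $\mathcal C_k$ had fewer than $v^{-2}$ observations per agent. At most $v^{-2}$ blocks are not ordinary.

Consider an iteration at which an ordinary point $p$ was chosen. The cluster was recent then too. Lemma 4, (8), (4), (6), (M1) and (M2) show that, just before this choice,
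$$
\omega_p\operatorname{gap}(p)\le\omega_q\operatorname{gap}(q)+C,\qquad
\operatorname{gap}(q)=\Delta+\tilde O(\sqrt v)\qquad(q\in\mathcal C_k).\tag{11}
$$

We will use the following observation twice. On the ordinary points of one group, let $D_q$ be $\nu_q$ minus an offset that does not change with time. Let $p$ attain the current maximum $D_{\max}$. Suppose that, just before $p$ was last chosen,
$$
D_p-D_q\le\tfrac14|D_{q'}-D_{p'}|+\mathcal E\qquad\text{for all ordinary }q\text{ in the group},\tag{12}
$$
where the twin term is absent for singles. At that time, $D_p=D_{\max}-1$ and all values were at most $D_{\max}$. Taking $q$ to be a minimizer gives $D_{\max}-D_q\le\frac43(\mathcal E+1)$. Counts only increase, so all values have stayed within this distance of $D_{\max}$ since then.

*Step 1: the counts are nearly equal.* By (11), $\omega_p\le\omega_q+\tilde O(w\sqrt v)$ whenever an ordinary $p$ is chosen. The derivative of (2) in $\nu_{p'}$ lies in $[0,1/4]$. Thus (12) holds with zero offsets and $\mathcal E=\tilde O(w\sqrt v)$. If $\nu$ is the smallest current ordinary count in the group, then on its ordinary points
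$$
\delta_q:=\nu_q-\nu=\tilde O(w\sqrt v).\tag{13}
$$
If the maximizing point was never chosen, all these counts are at most $1$, and (13) is immediate.

Let $s=(\Sigma_\nu)_{11}$. By (6) and (13), $s\asymp1/w$. For twins, the off-diagonal entry of $\Sigma_\nu$ is $rs$, where $r=2/(4+3v\nu)\in[c/(wv),1/2]$.

The two groups' values of $1/s$ differ by $\tilde O(w\sqrt v)$. To see this, apply (11) at the last choice of a most observed ordinary point of one group, with $q$ ordinary in the other group. Since $\omega_q$ never decreases, the first value of $1/s$ exceeds the second by at most $\tilde O(w\sqrt v)$. If that point was never chosen, the first value is at most $1/v+2$ and the second is at least $1/v$. Now exchange the groups.

*Step 2: the counts follow the averaged data.* Fix a group. Set $R=1$ for singles and $R=\begin{pmatrix}1&r^2\\r^2&1\end{pmatrix}$ for twins. On each block put
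$$
\delta^*=\frac{R^{-1}\zeta^\nu}{s\Delta}=\tilde O(w\sqrt v).
$$
Define the scalar $\pi_\nu$ by $\Sigma_\nu Q\mathbf 1=\pi_\nu\mathbf 1$.

For any counts satisfying (13), the resolvent identity and (E2) give
$$
\Sigma-\Sigma_\nu=\tilde O(\sqrt v/w),\qquad G-G^\nu=\tilde O(w^{1/2}v^{1/4}).\tag{14}
$$
Using $wv\ge1/8$ and expanding (2), we obtain
$$
\hat z^c=\zeta^\nu+\tilde O(v^{3/4}),\qquad
\pi_q=\pi_\nu+\tilde O(\sqrt v),\qquad
\omega_q=1/s+(R\delta)_q+\tilde O(wv).
$$

Let $p$ currently maximize $D=\delta-\delta^*$ over the ordinary points. Just before its last choice, its count was one less than now. Step 1 applied at that time shows that all ordinary counts then satisfied (13) with the present $\nu$. By (4), (M1) and (M2), at that time
$$
\operatorname{gap}(q)=\Delta'-\zeta_q^\nu+\tilde O(v^{3/4}),
$$
where $\Delta'=\Delta+\tilde O(\sqrt v)$ does not depend on $q$. Multiplying by $\omega_q$ gives
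$$
\omega_q\operatorname{gap}(q)=\Delta'/s+\Delta(RD)_q+\tilde O(wv^{3/4}).
$$
So (11) implies (12) with $\mathcal E=\tilde O(wv^{3/4})$. On the ordinary points, the current counts therefore satisfy
$$
\delta_q=\bar\delta+\delta_q^*+\tilde O(wv^{3/4})\tag{15}
$$
for a common $\bar\delta=\tilde O(w\sqrt v)$.

If $p$ was never chosen, then $\nu\le\nu_p\le1$. In that case $\zeta^\nu=\tilde O(v)$, so $\delta^*$ and all the $D_q$ are $\tilde O(wv)$. Thus (15) still holds.

*Step 3: summing over blocks.* By (13) and (15), on ordinary blocks,
$$
\Sigma=\Sigma_\nu-\bar\delta\Sigma_\nu^2-\Sigma_\nu\operatorname{diag}(\delta^*)\Sigma_\nu+\tilde O(v^{3/4}/w).
$$
Insert this into $\Gamma_g=\sum\mathbf 1^\top Q(z+\Sigma G)$. The remainder contributes $\tilde O(\varepsilon_k)$. By (14), so does replacing $G$ with $G^\nu$ in the term containing $\delta^*$. Using the resulting expression on the non-ordinary blocks as well costs $\tilde O(v^{-5/2})$.

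The vector $\mathbf 1$ is an eigenvector of $Q$ and $\Sigma_\nu$. Hence the terms without $\delta^*$ depend only on $\sum_{p\in g}z_p$ and $\sum_{p\in g}E_p$. By (E1) and (E3), they total $\tilde O(\sqrt{m/v})=\tilde O(v^{-5/2})$. Since $w\le v^{-2}$, we have $v^{-5/2}\le\varepsilon_k$. Applying (E4) to the remaining term gives
$$
\begin{aligned}
\Gamma_g&=-\frac{\pi_\nu}{s\Delta}\operatorname{tr}\Big(R^{-1}\sum_{\rm blocks}\zeta^\nu(G^\nu)^\top\Sigma_\nu\Big)+\tilde O(\varepsilon_k)\\
&=\Big(1-\frac1N\Big)\frac{m\nu\pi_\nu}{s\Delta}\operatorname{tr}(R^{-1}\Sigma_\nu^2)+\tilde O(\varepsilon_k).
\end{aligned}
$$
For singles the last trace is $s^2$. For twins, diagonalizing in the basis $(1,\pm1)$ shows that it is $2s^2\chi(r)$.

By (3) and (14),
$$
s\big|W_g-|g|\nu\pi_\nu\big|=\tilde O(mv^{-3/2}w^{-2}+v^{-2})=\tilde O(\varepsilon_k),
$$
where $|g|$ is $m$ or $2m$. Finally, by Step 1, using the same $s$ in both groups costs $\tilde O(mv^{-1/2}/w)=\tilde O(\varepsilon_k)$. ∎

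### E. The Posterior Means

**Lemma 8.** *If the current state is admissible and all earlier states are trapped, then the current state is trapped.*

*Proof.* Fix an agent. We first show that every group with $k\le k_*$ satisfies
$$
|\Gamma_g|=\tilde O\big(\sqrt{W_g}+W_g\sqrt v\big).\tag{16}
$$
The terms $\pi_p\nu_pz_p$ in (3) total at most $W_gk\sqrt v$ in absolute value. If $wv\ge4$, then $w\le\omega_p\le\nu_p+4/(3v)$ gives $\nu_p\ge w/2$. Hence $|E_p|=\tilde O(\nu_p\sqrt v)$, and (16) follows. If $wv<4$, then $W_g\asymp\sum\nu_p$ and $\sum(1-\pi_p)\le2v\sum\nu_p$. Write $\sum\pi_pE_p=\sum E_p-\sum(1-\pi_p)E_p$ and apply (E3) and (E2).

*Step 1: the regression equations.* Let $y_o$ be the observation at $o$. Put $e_k=\hat P_k-P_k$ and $\tilde e_k=\hat Z_k-Z_k$, and define
$$
\Lambda_k=\Gamma_k-W_ke_k,\qquad
\Lambda_k'=\Gamma_k'-W_k'(\eta_ke_k+\tilde e_k),\qquad
\lambda=y_o-\mu(o).
$$
These are the derivatives of the log-likelihood at the posterior mean. Thus each value $X$ of the field $F$ has posterior mean
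$$
\hat X=\sum_{k\le k_*}\big[\operatorname{Cov}_0(X,P_k)\Lambda_k+\operatorname{Cov}_0(X,P_k')\Lambda_k'\big]+\operatorname{Cov}_0(X,f(o))\lambda,
$$
where $\operatorname{Cov}_0$ is the prior covariance. With $\gamma_k=\Lambda_k+\eta_k\Lambda_k'$ and $\Theta=\sum_ku_k|\Lambda_k'|$, it follows that
$$
|\hat Z_k|\le2u_k\Theta\quad(k\ge A),\qquad
\hat P_k-\hat P_{k-1}=v_k\Big(\lambda+\sum_{j\ge k}\gamma_j\Big)\quad(k>A),\tag{17}
$$
and $\hat P_A=(1-v_A)(\lambda+\sum_j\gamma_j)$.

For $k\le k_*$, we have $\bar W_k\ge c$ and $\gamma_k=\bar W_k(\psi_k-e_k)$, where by (16)
$$
\psi_k=\frac{\Gamma_k+\eta\Gamma_k'-\eta W_k'\tilde e_k}{\bar W_k},\qquad
|\psi_k|\le\tilde O(\bar W_k^{-1/2}+\sqrt v)+Cu\Theta.\tag{18}
$$
So the $\hat P_k$ are the posterior means of a Brownian motion given observations $P_k+\psi_k$ with precisions $\bar W_k$, and $y_o$ with precision $1$. They minimize a sum of weighted squared increments and squared residuals. Truncating at the largest absolute observation cannot increase this sum. Since $M\le8Aw$, we get $\sup_k|\hat P_k|\le CAw+\Theta$. By (17),
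$$
|\gamma_k|\le C(Aw+\Theta)/v_k.\tag{19}
$$

*Step 2: the spurious slope.* Eliminating $e_k$ from the definitions gives
$$
\Lambda_k'=\frac{W_k\Gamma_k'-\eta W_k'\Gamma_k}{\bar W_k}
+\frac{\eta W_k'\gamma_k-W_kW_k'\tilde e_k}{\bar W_k}.
$$
By (3), (17) and (19), the second fraction times $u$ is at most $CAv^2(Aw+\Theta)+CA^2v\Theta+CA$ in absolute value. These bounds sum to $o(w+\Theta)$ over $A\le k\le k_*$.

If the cluster is not recent, (16) bounds the first fraction times $u$ by $\tilde O(v^{-3/2})=\tilde O(w^{3/4})$. Set $\theta_k=0$ in this case. If it is recent, then $u\varepsilon_k\le CAw^{3/4}$. By Lemma 7, the same product is $\theta_k+\tilde O(w^{3/4})$, where
$$
\theta_k=\Big(1-\frac1N\Big)u\,\frac{W_kW_k'}{\bar W_k}\,\frac s\Delta\,(\chi(r)-\eta),
\qquad 0\le\theta_k\le\frac{CA}{v^2w}.
$$
Therefore $\sum_k\theta_k\le CAw$ and $\sum_k|u_k\Lambda_k'-\theta_k|=o(w+\Theta)$. It follows that
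$$
\Theta\le CAw,\qquad \sum_k|u_k\Lambda_k'-\theta_k|=o(Aw).\tag{20}
$$
The implicit constants from earlier trapped states enter only through error terms that are absorbed here for large $A$. The constants below therefore do not grow during the induction.

*Step 3: (M1)–(M3).* In a filled cluster, $\bar W_k\ge m/2$. Equations (17)–(20) then give, for both groups,
$$
|\hat P_g-P_g|\le\tilde O(\sqrt v)+CA^2wv^3.\tag{21}
$$
For $k=k_*$, (17) gives $\mu(o)=\hat P_k+v\lambda$, so $\lambda=(y_o-\hat P_k)/(1+v)$. If this cluster is not filled, then $k>A$, and (17) becomes
$$
\Big(\frac1v+\bar W_k+\frac1{1+v}\Big)e_k
=\frac{e_{k-1}+P_{k-1}-P_k}v+\bar W_k\psi_k+\frac{y_o-P_k}{1+v}.
$$
The right side is $\tilde O(v^{-1/2}+\bar W_k^{1/2}+\bar W_k\sqrt v)$. Hence $e_k=\tilde O(\sqrt v)$, and (21) holds for this cluster too.

For recent clusters $wv^3\le v$, so (21) proves (M2). For all $k\le k_*$, (6) and (21) give
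$$
\pi_p|\hat P_g-P_g|\le\tilde O(w^{-1/2})+CA^2v^2=o(1).
$$
By (4), $\mu=M+o(1)$ on these clusters.

We also have $\lambda=-A+O(1)$. For $k\ge k_*$, (17) and (20) yield
$$
\hat P_k=\hat P_{k_*}+(v_{k_*}-v_k)\lambda,\qquad \hat P_k'=\hat P_k+o(1/w).
$$
The mean at a point of an unobserved block equals its estimated level, and $\mu(o)=\lim_k\hat P_k$. This proves (M3) and completes (M1) on $\mathcal R$.

At $x\in\{a,b\}$, we have $\mu(x)-f(x)=(E_x-f(x))/(\nu_x+1)$. The first noise is within $3$ of $f(x)$, and $\nu_x\asymp w$. So (E2) gives the rest of (M1).

*Step 4: (M4).* By (21), $\hat P_A=M+o(w)$. Using (1) and (20),
$$
\mu(h)=e^{-1}\hat P_A+\sum_k\operatorname{Cov}_0(Z_h,Z_k)\Lambda_k'
\le\frac M2-\frac12\sum_k\theta_k+o(Aw).
$$
If $wv_A<4$, then $M\ge Aw/4$, and (M4) follows.

Otherwise, since $wv_{k_*}\le2$, some $k\in[A,k_*]$ has $4\le wv_k<8$. This cluster is recent, and all its counts are at least $w/2$. Thus $W_k,W_k'\ge cmw$ and $c\le r\le1/2$, so $\chi(r)-\eta\ge c$. Consequently $\theta_k\ge cum\ge cAw$, which proves (M4). ∎

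### F. Proofs of the Main Results

*Proof of Theorem 1.* On $\Omega_1\cap\Omega_2$, the initial state is admissible. Applying Lemmas 8 and 6 alternately shows that every state is trapped. By (S1), $h$ is never evaluated. By (M1) and (M4), every local mean is always uniquely maximized at $a$. By (M4) and (7),
$$
\tilde\mu_n(h)\le M-cAt^{1/5}\longrightarrow-\infty.
$$

Let $\mathcal U$ be the event that these three conclusions hold. Then $\mathbb P(\mathcal U)>0$. The variable $z_h$ affects only observations at $h$. Hence neither the occurrence of $\mathcal U$ nor the data on $\mathcal U$ depend on $z_h$. Since $z_h$ is a nondegenerate Gaussian independent of all other variables in the construction, the event $f(h)\ge\max_{x\ne h}f(x)+1$ has positive probability given $\mathcal U$. ∎

*Proof of Corollary 2.* Suppose $f(\hat x_T)\to\max f$ almost surely. By Fubini's theorem, we can fix all variables other than $z_h$ so that $\mathcal U$ occurs and this convergence holds for almost every $z_h$. The recommendations then do not depend on $z_h$. A sufficiently large $z_h$ requires $\hat x_T=h$ for all large $T$. A sufficiently negative $z_h$ requires $\hat x_T\ne h$ for all large $T$. This is a contradiction. ∎
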